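# On the Optimality of Class-Mean Flow for Hash Codes with Sibling Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the discrete step of the hierarchical hashing method of Jeong, Kim and Song. At each level, that step replaces every embedding by its class mean and solves a minimum cost flow problem. We show that its worst-case error on the original per-level objective is exactly $(m-1)M$, where $m$ is the number of examples per class and $M$ is the method's bound gap. Our main result is that this guarantee is the best possible in polynomial time. For any fixed sparsity and positive penalty weights, with $m$ and the code dimension part of the input, it is NP-hard to tell whether the flow solution is exactly optimal or has error above $(1-\varepsilon)(m-1)M$. Two parent nodes suffice, even when the penalties dominate the activations. In that same regime, with one parent node and one active bit, we give a polynomial time algorithm that improves the guarantee by a constant factor. For one active bit and every fixed $m\ge2$, the guarantee is optimal up to a universal constant unless P = NP.

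## 1. Introduction

Sparse hash codes speed up similarity search by restricting each query to a few buckets. Jeong, Kim and Song [1] learn such codes on a tree, one level at a time. Their objective at each level rewards large activations and penalizes collisions between different classes. An additional *sibling penalty* applies to classes that share a parent node.

This objective is not minimized directly. Each embedding is first replaced by its class mean, which gives an upper bound with a gap term $M(\boldsymbol\theta)$. The main theorem of [1] minimizes that upper bound exactly by minimum cost flow. Averaging discards all information about individual examples, so one might expect a more careful algorithm to recover part of the loss.

In this work, we show that no efficient algorithm can guarantee to recover even a small constant fraction of it. Our results concern one level of the hierarchy, with uniform penalty weights as in the flow network of [1].

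1. The error of the flow solution is at most $\Delta\le(m-1)M$, where $\Delta$ is $M$ with the deviations from the class mean reversed in sign. Both bounds are tight (Theorem 1).
2. With a sibling penalty and unbounded class size, no polynomial time algorithm guarantees error $(1-\varepsilon)\Delta$, or even $(1-\varepsilon)(m-1)M$, unless P = NP (Theorem 2).
3. The hard instances have dominant penalties and two parents. With dominant penalties, one active bit, and either one parent or no siblings, error $(1-1/21600)\Delta$ is achievable in polynomial time (Theorem 3). In this regime, the hierarchy is therefore what makes the class mean optimal.
4. For one active bit and each fixed $m\ge2$, achieving error $c(m-1)M$ is NP-hard for a universal $c>0$ (Theorem 4).

## 2. Related works

The class-mean bound was introduced for flat codes by Jeong and Song [2] and extended to trees in [1]. The tractability of the resulting problem is closely related to that of convex costs on laminar families [3]. Both papers describe the per-example problem as NP-hard by reference to [4], and we know of no earlier bound on its approximability. It is stated in [2] that the minima of the objective and of its upper bound differ by at most $M$. Section 4.1 shows that the correct worst case is $mM$.

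Our main reduction starts from the problem of finding a path with many colors in a directed acyclic graph. Couëtoux, Nakache and Vaxès [5] showed that this problem has no constant factor approximation unless P = NP; see also [6]. We prove the gap version that we need, but do not claim it as new. That proof uses Feige's partition systems [7] and a recursive composition of the kind used in [5, 8]. Our contribution there is to embed the path problem in the hash objective while wasting almost none of the bound gap.

Our algorithm borrows two general ideas. One is a minimax argument over a matching polytope, as in popular mixed matchings [9] and dueling algorithms [10]. The other is local search with a modified potential [11].

## 3. Problem formulation

Consider one level of the tree. A mini-batch has $n_c$ classes with $m\ge2$ items each. Item $i$ has class $p(i)$ and activation vector $f_i\in\mathbb Q^d$, and $c_p$ denotes the mean activation of class $p$. We call the $d$ coordinates *buckets*. Each class has a parent, fixed by the earlier levels. Distinct classes with the same parent are *siblings*.

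A *code* gives each item a vector $h_i\in\mathcal H=\{u\in\{0,1\}^d:\|u\|_1=k_s\}$. Its *value* is $V(h)=\sum_i f_i^\top h_i$. Equation (3) of [1], with uniform weights $\alpha,\beta\ge0$, asks to minimize

$$g(h)=-V(h)+\underbrace{\alpha\sum_{(i,j)\in\mathcal S}h_i^\top h_j}_{\text{sibling penalty}}+\underbrace{\beta\sum_{(i,j)\in\mathcal N}h_i^\top h_j}_{\text{orthogonality}}.\tag{1}$$

Here $\mathcal N$ contains the ordered pairs of items from different classes, and $\mathcal S\subseteq\mathcal N$ contains those from sibling classes. The *error* of a code is $\operatorname{err}(h)=g(h)-\min g$.

A code is *class-constant* if items of the same class receive the same vector. Replacing each $f_i$ by $c_{p(i)}$ does not change $g$ on such codes. Theorem 1 of [1] thus computes, in polynomial time, a code $h^{\rm flow}$ that minimizes $g$ among class-constant codes. The bound gap of [1] and its reversed version are

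$$M=\sum_i\max_{u\in\mathcal H}(c_{p(i)}-f_i)^\top u,\qquad \Delta=\sum_i\max_{u\in\mathcal H}(f_i-c_{p(i)})^\top u.$$

An instance is *penalty-dominated* if $\max_hV(h)-\min_hV(h)$ is less than $\beta$, and also less than $\alpha$ when $\mathcal S\ne\emptyset$. For positive weights, any instance becomes penalty-dominated when its activations are scaled down. Scaling multiplies $V$, $M$ and $\Delta$ by the same factor, so we omit this factor in our reductions.

A class *touches* a bucket if at least one of its items uses it, and *fills* the bucket if all its items do. Let $N=\lfloor n_ck_s/d\rfloor$. A code is *balanced* if every bucket is filled by at least $N$ classes, touched by at most $N+1$ classes, and not touched by two siblings. We write $x_+=\max(x,0)$ and $[r]=\{1,\dots,r\}$.

## 4. Methods

Section 4.1 determines the error of the flow solution and Section 4.2 proves that it is optimal. Sections 4.3 and 4.4 examine the roles of the hierarchy and of the class size.

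### 4.1. The exact error of the flow solution

Given a code $h$, choose one item uniformly from each class, independently, and copy its vector to its whole class. Call this random class-constant code $\tilde h$. The pairs in $\mathcal N$ join different classes, so each penalty sum in (1) is preserved in expectation. Also, $\mathbb E\,V(\tilde h)=\sum_ic_{p(i)}^\top h_i$.

**Theorem 1.** *Every instance satisfies $\operatorname{err}(h^{\rm flow})\le\Delta\le(m-1)M$. For all $m\ge2$ and $k_s\ge1$, both inequalities are equalities on some instance with $M>0$.*

*Proof.* For every code $h$,

$$g(h^{\rm flow})\le\mathbb E\,g(\tilde h)=g(h)+\sum_i(f_i-c_{p(i)})^\top h_i\le g(h)+\Delta.$$

Within class $p$ we have $f_i-c_p=\sum_{j\ne i}(c_p-f_j)$. The term of item $i$ in $\Delta$ is therefore at most the sum of the terms of its $m-1$ classmates in $M$. Summing over $i$ gives $\Delta\le(m-1)M$.

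For equality, take one class and $m$ disjoint blocks of $k_s$ buckets, and let $f_i$ be the indicator of block $i$. Class-constant codes have value $k_s$, the optimal value is $mk_s$, and $M=k_s$. ∎

The upper bound of [1, 2] has minimum $g(h^{\rm flow})+M$. In this example it exceeds $\min g$ by $mM$.

### 4.2. Optimality of the flow solution under the sibling penalty

The example above is easy to solve by other means. The next theorem shows that almost the same error is unavoidable for every efficient algorithm.

**Theorem 2.** *Fix $k_s\ge1$ and rationals $\alpha,\beta>0$ and $\varepsilon\in(0,1)$. With $m$ and $d$ part of the input, it is NP-hard to distinguish*

$$\operatorname{err}(h^{\rm flow})=0\qquad\text{from}\qquad\operatorname{err}(h^{\rm flow})>(1-\varepsilon)(m-1)M,$$

*even on penalty-dominated instances with two parents. Hence, unless P = NP, no polynomial time algorithm guarantees error at most $(1-\varepsilon)(m-1)M$, or at most $(1-\varepsilon)\Delta$, on these instances.*

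*Proof.* The last statement follows from the first. Such an algorithm would return a code strictly better than $h^{\rm flow}$ in the second case, and could not do so in the first.

Put $\tau=\varepsilon/2$. Consider a directed acyclic graph with source $s$ and sink $t$, in which each arc has at most one color from a set $U$. By Lemma 2 below, it is NP-hard to distinguish two cases:

- **Yes:** some $s$–$t$ path contains every color.
- **No:** every $s$–$t$ path contains at most $\tau|U|/k_s$ colors.

Add an uncolored *bypass* arc from $s$ to $t$. Form a bipartite multigraph $B$ with a left vertex $v^{\rm out}$ for each $v\ne t$ and a right vertex $v^{\rm in}$ for each $v\ne s$. Each arc $(u,v)$ gives an edge $u^{\rm out}v^{\rm in}$ of the same color. Each $v\notin\{s,t\}$ gives an uncolored idle edge $v^{\rm out}v^{\rm in}$. By acyclicity, the perfect matchings of $B$ are exactly the $s$–$t$ paths completed by idle edges.

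**Construction.** Let $m=\lceil k_s|U|/\tau\rceil$. Take $mk_s$ copies of $B$, indexed by $(i,j)\in[m]\times[k_s]$, and make every edge of every copy a bucket. Call the two parents *red* and *blue*. Each class has a list of buckets, and all its activations outside the list equal $-K$, where $K=mk_s|U|$. There are three kinds of classes.

- *Blockers.* In each copy, every left vertex has one blue blocker, and every right vertex $w$ has $\deg(w)-1$ red blockers. A blocker's list consists of the edges at its vertex and $k_s-1$ private buckets. Its activations on the list are zero, with one exception. The items of the blocker at $s^{\rm out}$ have activation $-\tau|U|/m$ on each listed edge other than the bypass.
- *Color classes.* Each $x\in U$ has a red class with items $(x,1),\dots,(x,m)$. Its list consists of $k_s$ new *home* buckets, with activation zero, and all edge buckets. Item $(x,i)$ has activation $1-\tau$ on the edges of color $x$ in copies $(i,1),\dots,(i,k_s)$, and $-\tau$ on all other edges. We view this as a fee of $\tau$ for any edge, plus a bonus of 1 for these particular edges.
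- *Keepers.* Each $x\in U$ also has a blue class whose list is the set of homes of $x$, with activation zero.

The construction has polynomial size, and we scale it to be penalty-dominated. Only color classes contribute to $M$. On any bucket, at most one item of a color class has a bonus, so every coordinate of $c_{p(i)}-f_i$ is at most $1/m$. Hence

$$M\le k_s|U|.\tag{2}$$

The blockers of a copy can *realize* any perfect matching. Blue blockers fill the matched edges, red blockers fill the other edges, and every blocker fills its private buckets.

Realize the bypass matching in every copy, and let the color classes and keepers fill their homes. Each home is then filled by one red and one blue class, and every other bucket by one class. Thus $N=1$, and this class-constant code is balanced with value 0. By Lemma 1, it remains to compare the values of balanced codes.

**Balanced codes.** A code that uses a bucket outside a list has value at most $mk_s|U|-K=0$. Consider a balanced code that respects the lists. Each private bucket must be filled by its owner, so each blocker item uses exactly one edge. The value is a sum of contributions from the copies. For a fixed copy there are two cases.

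*(a) A color class fills a bucket of the copy.* It pays fees of at least $\tau m\ge k_s|U|$ there. Only $|U|$ items can earn a bonus in this copy, each at most $k_s$ times. The copy therefore contributes at most 0.

*(b) No color class fills a bucket of the copy.* Then every edge is filled by a blocker. The two sides of $B$ have equal size, so the copy has as many blockers as edges. Each blocker therefore fills exactly one edge, and each edge has exactly one blocker. Every vertex of $B$ then meets exactly one edge with a blue blocker, so these edges form a perfect matching. Color classes are red, so they can touch only matched edges. If the matching uses the bypass, it has no colors and the copy contributes at most 0. Otherwise the blocker at $s^{\rm out}$ pays $\tau|U|$, and the copy contributes at most

$$k_s\cdot(\text{number of colors on the path})-\tau|U|.\tag{3}$$

In a class-constant code, no color class touches a copy of type (b). Thus $V(h^{\rm flow})=0$ on both Yes and No instances.

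**No instances.** Expression (3) is at most 0, so every balanced code has value at most 0. Hence $\operatorname{err}(h^{\rm flow})=0$.

**Yes instances.** In every copy, realize a path containing all colors. Let item $(x,i)$ use one matched edge of color $x$ in each of the copies $(i,1),\dots,(i,k_s)$, and let the keepers fill the homes. A matched edge is touched by its blue blocker and at most one color class, so the code is balanced. Each copy contributes $(1-\tau)|U|-\tau|U|=(1-\varepsilon)|U|$. By (2),

$$\operatorname{err}(h^{\rm flow})\ge(1-\varepsilon)mk_s|U|>(1-\varepsilon)(m-1)M.\qquad∎$$

**Lemma 1.** *Suppose a penalty-dominated instance has a balanced class-constant code. Then all balanced codes have the same penalty, and the minimizers of $g$ are the balanced codes of largest value. The same holds within the class-constant codes.*

**Lemma 2.** *Fix $\xi>0$. Given a directed acyclic graph with source $s$, sink $t$, and at most one color from $U$ on each arc, it is NP-hard to distinguish whether some $s$–$t$ path contains all colors or every such path contains at most $\xi|U|$ colors.*

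Both lemmas are proved in Section A of the supplementary material.

The hard instances already occur at the second level of a cascade. Sufficiently large first-level activations send the red classes to one bucket and the blue classes to another.

### 4.3. Improving on the flow solution with one parent

**Theorem 3.** *Let $k_s=1$. On penalty-dominated instances in which all classes have the same parent, or no two do, a code of error at most $(1-\frac1{21600})\Delta$ can be computed in deterministic polynomial time.*

*Proof.* A common parent is equivalent to having no siblings and orthogonality weight $\alpha+\beta$, so assume there are no siblings. If $\Delta=0$, return $h^{\rm flow}$. Assume now that $\Delta>0$.

**Placements and states.** Give each bucket $N$ *lower slots* and one *upper slot*. For a slot $a$, write $f_i(a)$ and $c_p(a)$ for the coordinates of its bucket. A *placement* $y$ puts the classes in distinct slots $y_p$ and occupies all lower slots. Unoccupied slots are *free*. Let $C(y)=\sum_if_i(y_{p(i)})$. Placements give balanced class-constant codes, so Lemma 1 applies.

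A *state* $(y,h)$ consists of a placement and a slot $h_i$ for each item, subject to three rules:

- An item of class $p$ uses $y_p$, or it uses a free slot and $y_p$ is upper.
- Each free slot is used by at most one class.
- The *gain* $f_i(h_i)-f_i(y_{p(i)})$ of each item is nonnegative.

Write $G_p$ for the total gain of class $p$, and $G=\sum_pG_p$. A state gives a balanced code of value $V=C(y)+G$.

An optimal code comes from a state $(y^*,h^*)$ as follows. For each bucket, put $N$ classes that fill it in its lower slots. The remaining classes touch pairwise disjoint sets of buckets. Place each of them in the upper slot of the bucket it touches with largest $c_p$. Moving an item to that bucket preserves balance, so optimality makes all gains nonnegative.

Let $\Delta_i=\max_a(f_i(a)-c_{p(i)}(a))$ and $\Delta_p=\sum_{i\in p}\Delta_i\ge0$. For a set $W$ of classes, let $\Delta(W)=\sum_{p\in W}\Delta_p$. For $i\in p$ we have $f_i(h_i^*)\le c_p(y_p^*)+\Delta_i$, so $\ell_p:=\Delta_p-G_p^*\ge0$. With $C^*=C(y^*)$ and $\ell=\sum_p\ell_p$, the optimal value is

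$$V^*=C^*+\Delta-\ell.\tag{4}$$

**Comparing slots.** We seek a placement from which the free slots used by the unknown optimum are still useful. Fix a class $p$ with $\Delta_p>0$, and for $i\in p$ put

$$\sigma_i(a)=f_i(a)-\Delta_i,\qquad w_i(a)=c_p(a)-\sigma_i(a).$$

Then $w_i(a)\ge0$ and $\sum_{i\in p}w_i(a)=\Delta_p$. Let $\operatorname{dist}(a,b)$ be the total variation distance between the probability vectors $w(a)/\Delta_p$ and $w(b)/\Delta_p$. Define $t(a)$ as the unique solution of

$$\sum_{i\in p}(t(a)-\sigma_i(a))_+=\tfrac56\Delta_p.\tag{5}$$

Note that $t(a)<c_p(a)$.

For class $p$, say that slot $a$ *answers* a triple of slots $(a',b_1,b_2)$ if $\Delta_p=0$, or $a'$ is lower, or both of the following hold:

1. The slot $a$ is upper and $t(a)\le t(a')$.
2. Either $\operatorname{dist}(a,a')\le\frac23$, or $\operatorname{dist}(a,b_j)\ge\frac13$ for both $j=1,2$.

Let $E_p$ be the set of free slots used by $p$ in the optimal state. Set $\omega_p=(y_p^*,b_1,b_2)$, where $b_1,b_2$ are the two members of $E_p$ with largest $c_p$. Missing members are chosen arbitrarily. For a placement $z$, let $W(z)$ be the set of classes $p$ for which $z_p$ answers $\omega_p$.

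**The guarantee.** Algorithm 1 in Section 5 runs a local search from each placement in a list. By Lemma 3, one of these placements $z$ satisfies

$$\Delta(W(z))+432\,(C(z)-C^*)\ge\Delta/12.\tag{6}$$

In particular $C(z)\ge C^*-\Delta/3$, so Lemma 4 applies to the search from $z$. Let $V$ and $\mu$ be as in that lemma. Its first inequality and (6) give

$$\Delta(W(z))-\mu\ge\Delta/12-432(V-C^*).$$

Substituting this into its second inequality gives

$$75(V-C^*)\ge\frac\Delta{72}-\frac\Delta{96}-\ell=\frac\Delta{288}-\ell.$$

By (4), the error is $V^*-V\le\Delta-\ell-\frac{\Delta}{21600}+\frac\ell{75}\le(1-\frac1{21600})\Delta$. ∎

**Lemma 3.** *Without knowing the optimal state, one can compute in polynomial time a list of placements, at least one of which satisfies (6).*

**Lemma 4.** *Suppose $C(z)\ge C^*-\Delta/3$. Let the local search from $z$ return a state $(y,h)$ of value $V$, and let $\mu=\sum_{p:y_p\ne z_p}\Delta_p$. Then*

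$$\mu\le432\,(V-C(z)),\qquad 3(V-C^*)\ge\frac{\Delta(W(z))-\mu}{6}-\ell-\frac\Delta{96}.$$

Both lemmas are proved in Section B of the supplementary material.

### 4.4. Fixed class size

Theorem 2 uses large classes, whereas practical mini-batches may have $m=2$. The order of the error is optimal there too.

**Theorem 4.** *There is a universal $c>0$ such that, for $k_s=1$ and every fixed $m\ge2$ and rational $\beta>0$, finding a code of error at most $c(m-1)M$ is NP-hard, even without siblings.*

*Proof.* We use the following consequence of the PCP theorem [12, 13]; see [14, Chapter 8]. Consider formulas with $L$ clauses, at most three literals per clause, and at most three occurrences per variable. For some $\delta_0>0$, it is NP-hard to estimate the maximum number $L^*$ of simultaneously satisfiable clauses within $\delta_0L$.

After repeatedly eliminating pure literals and then flipping signs, each variable has one negative occurrence and one or two positive ones. There are then $r\le3L/2$ variables.

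For each variable, create buckets $b_0,b_1,b_2$ and two items. The first item *likes* $b_0,b_1$ and the second likes $b_0,b_2$. Associate $b_0$ with the negative occurrence, and associate the positive occurrences with distinct buckets among $b_1,b_2$. For each clause, create one item that likes the buckets of its literals.

Take $J=\lfloor m/2\rfloor$ copies on disjoint buckets. Form one class per variable and one per clause, containing the corresponding items from all copies. Pad each class to size $m$ with items that like nothing, and add one spare bucket per class. Activations are 1 on liked buckets and 0 elsewhere, scaled to make the instance penalty-dominated.

Here $N=0$, and a code is balanced exactly when no two classes share a bucket. The spare buckets give a balanced class-constant code. By Lemma 1, the task is to maximize over balanced codes the number of *happy* items, those in a liked bucket.

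The optimum is $J(2r+L^*)$. To attain it, put the two items of a true variable in $b_0$, and those of a false variable in $b_1,b_2$. Each satisfied clause then has a liked bucket available. All other items use their class's spare bucket.

Conversely, fix one copy in a balanced code. Declare a variable false exactly when a happy clause item uses its bucket $b_0$. A happy item of an unsatisfied clause must use $b_1$ or $b_2$ of a false variable. The variable item that likes this bucket is then unhappy, and distinct clauses give distinct unhappy items. The copy therefore has at most $2r+L^*$ happy items.

At most two items of a class like any one bucket, so $M\le2(r+L)\le5L$. Since $m-1\le2J$, a code of error at most $c(m-1)M$ determines $L^*$ within $10cL$. Take $c=\delta_0/10$. ∎

The dimension $d$ must grow in these hardness results. With $n_p=\sum_{i\in p}h_i$, the penalty in (1) equals

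$$\beta\Big\|\sum_pn_p\Big\|_2^2+\alpha\sum_{\text{parents }v}\Big\|\sum_{p\text{ under }v}n_p\Big\|_2^2-(\alpha+\beta)\sum_p\|n_p\|_2^2.$$

Dynamic programming on count vectors, first within classes, then within parents, and then across parents, therefore minimizes (1) in $(mn_c)^{O(d)}$ operations.

## 5. Implementation details

**Algorithm 1** (for Theorem 3)

1. Compute the list of placements from Lemma 3.
2. For each listed $z$, start from the state in which every item uses its class's slot.
3. Apply a move of largest score while that score exceeds $\Delta/(288(d+n_c))$, making at most $1152(d+n_c)$ moves.
4. Among the final states, return one of largest value.

**Potential.** For a starting placement $z$, let $\mu(y)=\sum_{p:y_p\ne z_p}\Delta_p$. The search increases

$$\Phi(y,h)=3C(y)+G-\mu(y)/144.$$

**Moves.** A move specifies a new placement $y'$. It may also specify a *grant* $(p,b)$, where $y'_p$ is upper and $b$ is free in $y'$. A slot that is free in $y$ is *claimed* if it is occupied in $y'$ or is the granted slot.

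The move first resets an item to its class's slot in $y'$ if that class changed slot or the item's own slot was claimed. If there is a grant, each item of $p$ then switches to $b$ if this raises its activation. The result is a state.

**Scores.** Let $G(e)$ be the current total gain of the items in a free slot $e$. The score of a move is

$$3\big(C(y')-C(y)\big)-\frac{\mu(y')-\mu(y)}{144}-\sum_{q:y'_q\ne y_q}G_q-\sum_{e\text{ claimed}}G(e)+\Gamma,\tag{7}$$

where $\Gamma=0$ without a grant, and otherwise

$$\Gamma=\begin{cases}\sum_{i\in p}(f_i(b)-f_i(h_i))_+&\text{if }y'_p=y_p,\\ \sum_{i\in p}(f_i(b)-f_i(y'_p))_+&\text{if }y'_p\ne y_p.\end{cases}$$

The resets reduce $G$ by at most the two sums in (7), and the grant raises $G$ by at least $\Gamma$. Thus $\Phi$ increases by at least the score.

**Time complexity.** Without a grant, or with $(p,b,y'_p)$ fixed, the score is a constant plus a sum of weights of the pairs $(q,y'_q)$. A best move can therefore be found by polynomially many minimum cost flow computations.

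## 6. Conclusion

We have shown that the class-mean flow has worst-case error exactly $(m-1)M$ at one level of the hierarchy. With a sibling penalty and unbounded class size, no polynomial time algorithm improves the constant unless P = NP. For one active bit and dominant penalties, this optimality begins at exactly two parents. The best constants for fixed $m$ and for one parent remain open, and we have not optimized the constant in Theorem 3. These are worst-case statements about the discrete objective, and they do not bound retrieval accuracy on particular datasets.

# Supplementary material

## A. Proofs for optimality

### A.1. Proof of Lemma 1

Let $Y_a$ be the number of classes using bucket $a$ in the random code $\tilde h$ of Section 4.1. The orthogonality sum of $h$ is $m^2\,\mathbb E\sum_aY_a(Y_a-1)$. We have

$$Y_a(Y_a-1)=(Y_a-N)(Y_a-N-1)+2NY_a-N(N+1),$$

and $\sum_aY_a=n_ck_s$ is fixed. The orthogonality sum is therefore at least a constant, with equality exactly when every $Y_a$ always lies in $\{N,N+1\}$.

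The least possible $Y_a$ is the number of classes filling $a$, and the greatest is the number touching $a$. The sibling sum vanishes exactly when no two siblings touch a common bucket. Balanced codes are thus exactly the codes that minimize both sums.

Both sums are integers. An unbalanced code therefore pays at least $\beta$ more in orthogonality or at least $\alpha$ more in sibling penalty. Either amount exceeds any difference in value. So every balanced code is better than every unbalanced one, which proves the lemma. ∎

### A.2. Proof of Lemma 2

We use the hardness of Label Cover [12, 15] in its biregular form [7]. For every $\delta>0$, there are constant-size alphabets $\Sigma,\Sigma'$ and a constant $D$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $A\cup A'$, with degree $D$ on $A'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. The task is to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a $\delta$ fraction.

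Assume $\xi<1$ and take $\delta=\xi^2/3$. Number the edges at each $v\in A'$ from 1 to $D$. Let $\Omega=A'\times[D]^{\Sigma'}$. For $u\in A$ and $\lambda\in\Sigma$, define

$$T(u,\lambda)=\{(v,x)\in\Omega:\text{some edge }e=(u,v)\text{ has number }x[\pi_e(\lambda)]\}.$$

If $(\lambda_u)$ is part of a satisfying labeling, the sets $T(u,\lambda_u)$ cover $\Omega$. Indeed, $(v,x)$ is covered through the edge at $v$ numbered $x[\text{label of }v]$.

In a No instance, choose one set $T(u,\lambda_u)$ for each vertex in some $q$ fraction of $A$. We claim that these sets cover at most a fraction

$$\psi(q)=1-e^{-q}+\delta/2$$

of $\Omega$. Let $a_{v,\kappa}$ be the fraction of edges at $v$ that come from chosen vertices and project their label to $\kappa$. Put $q_v=\sum_\kappa a_{v,\kappa}\le1$. The uncovered fraction over $v$ is

$$\prod_\kappa(1-a_{v,\kappa})\ge e^{-q_v}-\tfrac12\sum_\kappa a_{v,\kappa}^2\ge e^{-q_v}-\tfrac12\max_\kappa a_{v,\kappa},$$

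because $0\le e^{-a}-(1-a)\le a^2/2$ and all factors lie in $[0,1]$. By biregularity, $q_v$ has average $q$. The average of the maximum is at most $\delta$, since each $v$ can be labeled by its maximizer. Jensen's inequality proves the claim.

We now build graphs $H_j$ whose arcs carry subsets of $\Omega^j$. The graph $H_0$ is one arc carrying the one-point set $\Omega^0$. The graph $H_j$ has one block per $u\in A$, joined in series. Block $u$ has one copy of $H_{j-1}$ for each $\lambda\in\Sigma$, joined in parallel. In that copy, each set $X$ is replaced by $T(u,\lambda)\times X$.

In a Yes instance, induction gives a path covering $\Omega^j$. In a No instance, let $\rho_j$ be the largest fraction covered by a path. A path in $H_j$ selects, for every $u$, a label $\lambda_u$ and a subpath covering a set $X_u\subseteq\Omega^{j-1}$ of density at most $\rho_{j-1}$. For $x'\in\Omega^{j-1}$, let $q(x')$ be the fraction of vertices $u$ with $x'\in X_u$. By the claim, the path covers at most a $\psi(q(x'))$ fraction of $\Omega\times\{x'\}$. Since $\psi$ is concave and increasing,

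$$\rho_j\le\psi(\rho_{j-1}).$$

For $q\in[\xi,1]$ we have $\psi(q)\le q-q^2/3+\delta/2\le q-\xi^2/6$. Hence $\rho_j\le\xi$ for the constant $j=\lceil6/\xi^2\rceil$, and $H_j$ has polynomial size.

Finally, take $U=\Omega^j$. Replace each arc carrying a nonempty set by a path with one arc for each color in that set. ∎

## B. Proofs for the improved algorithm

### B.1. Proof of Lemma 3

Fix a class. We claim that, among any four triples, the first slot of one answers another. This is immediate if $\Delta_p=0$ or some first slot is lower.

Otherwise, choose the triple $(a',b_1,b_2)$ with largest $t(a')$. If none of the other three first slots answers it, each is at distance less than $1/3$ from $b_1$ or from $b_2$. Two of them are that close to the same $b_j$, so they are within $2/3$ of each other. The one with the smaller $t$ (either one, in a tie) answers the triple of the other. This proves the claim.

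Now draw four triples independently from any common distribution. At least one of the 12 ordered pairs is an answering pair. By symmetry, the first slot of one draw answers an independent draw with probability at least $1/12$.

Let $\mathcal X$ be the polytope of fractional placements $x_{p,a}\ge0$. Each class and each lower slot has total weight 1, and each upper slot has weight at most 1. This is a face of a bipartite matching polytope, so its vertices are placements. Extend $C$ linearly to $\mathcal X$.

Let $\mathcal Y$ consist of all collections $\nu=(\nu_p)$ of distributions on triples whose first-slot marginals $\bar\nu$ lie in $\mathcal X$. Define

$$F(x,\nu)=\sum_p\Delta_p\sum_{a\text{ answers }\omega}x_{p,a}\,\nu_p(\omega)+432\,\big(C(x)-C(\bar\nu)\big).$$

We have shown that $F(\bar\nu,\nu)\ge\Delta/12$ for every $\nu\in\mathcal Y$. The function $F$ is affine in each argument. By the minimax theorem, some $x\in\mathcal X$ satisfies $F(x,\nu)\ge\Delta/12$ for all $\nu$.

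There are at most $n_c+d$ slots, so both polytopes have polynomial descriptions. Dualizing the inner minimum gives a linear program for $x$. Decompose $x$ into a convex combination of polynomially many placements and output them.

The point masses at the triples $\omega_p$ form a member $\nu^*$ of $\mathcal Y$. Some listed placement $z$ therefore has $F(z,\nu^*)\ge\Delta/12$, which is (6). ∎

### B.2. Proof of Lemma 4

The potential starts at $3C(z)$ and increases. Since $G\ge0$,

$$3C(z)\le\Phi\le3V-\mu/144.$$

This proves the first inequality. By (4), we also have $\Phi\le3(C^*+\Delta)\le3C(z)+4\Delta$. The search therefore stops before reaching its move limit. At the final state, every move has score at most $\Delta/(288(d+n_c))$.

View $y$ and $y^*$ as matchings between classes and slots. Their symmetric difference consists of disjoint alternating cycles and paths. Each path joins a slot free only in $y$ to a slot free only in $y^*$, and both of these slots are upper. Switching any one component thus turns $y$ into another placement. Consider the following test moves.

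- For each cycle, switch that cycle.
- For each slot $b$ free in $y^*$, switch the path ending at $b$, or keep $y$ if $b$ is already free. If $b\in E_p$ and $p$ is in an upper slot of the resulting placement, include the grant $(p,b)$.

There are at most $d+n_c$ test moves, so their scores sum to at most $\Delta/288$. We now bound this sum from below using (7).

The first terms sum to $3(C^*-C(y))$. The second terms sum to $-(\mu(y^*)-\mu(y))/144\ge-\Delta/144$. Each class changes slot in at most one test, so the third terms sum to at least $-G$.

A slot free in $y$ is claimed at most once. If it is occupied in $y^*$, it is claimed only by its path, and otherwise only by its own grant. The fourth terms therefore also sum to at least $-G$.

It remains to bound the terms $\Gamma$, which are nonnegative. Fix $p\in W(z)$ with $y_p=z_p$. We claim that the grants to $p$ contribute at least

$$\Delta_p/6-\ell_p-G_p.\tag{8}$$

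If $\Delta_p=0$, then (8) is nonpositive. The same holds if $y_p^*$ is lower, because then $\ell_p=\Delta_p$.

Otherwise both $y_p$ and $y_p^*$ are upper, so every slot of $E_p$ is granted in its test. At most one of these tests moves $p$. If there is one, it moves $p$ to $y_p^*$, and its $\Gamma$ is at least the gain $\gamma_0$ earned in its granted slot in the optimal state. If there is none, put $\gamma_0=0$.

Let $E'$ contain the remaining slots of $E_p$. Their grants contribute

$$\sum_{b\in E'}\sum_{i\in p}(f_i(b)-f_i(h_i))_+\ \ge\ \sum_{i\in p}\max_{b\in E'}(f_i(b)-f_i(z_p))_+-G_p,$$

where an empty maximum is 0. Lemma 5 below now gives (8).

Summing all the terms,

$$\frac\Delta{288}\ge3(C^*-C(y))-\frac\Delta{144}-3G+\frac{\Delta(W(z))-\mu}6-\ell.$$

Since $V=C(y)+G$, this is the second inequality. ∎

**Lemma 5.** *Suppose $\Delta_p>0$, the slot $a^*=y_p^*$ is upper, and $a$ answers $\omega_p$. Obtain $E'$ from $E_p$ by deleting at most one slot. Let $\gamma_0$ be the gain earned in the deleted slot in the optimal state, or 0 if none is deleted. Then*

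$$\gamma_0+\sum_{i\in p}\max_{b\in E'}(f_i(b)-f_i(a))_+\ge\Delta_p/6-\ell_p.$$

*Proof.* All sums run over $i\in p$. Write $\gamma_i=\max_{b\in E'}(\sigma_i(b)-\sigma_i(a))_+$ for the $i$th summand. Obtain $h'$ from $h^*$ by returning the items in the deleted slot to $a^*$, and put

$$r_i=c_p(a^*)-\sigma_i(h'_i).$$

The choice of $a^*$ gives $\sigma_i(h'_i)\le c_p(h'_i)\le c_p(a^*)$, so $r_i\ge0$. Moreover, $\sum_ir_i=\Delta_p-(G_p^*-\gamma_0)=\ell_p+\gamma_0$. We must therefore show that $\sum_i(\gamma_i+r_i)\ge\Delta_p/6$.

Let $u_i=(t(a)-\sigma_i(a))_+$. By (5),

$$0\le u_i\le w_i(a),\qquad\sum_i(w_i(a)-u_i)=\Delta_p/6.\tag{9}$$

*Case 1: $\operatorname{dist}(a,a^*)\le2/3$.* If $h'_i=a^*$, then $r_i=w_i(a^*)$. Otherwise $h'_i\in E'$, and

$$\gamma_i+r_i\ge(c_p(a^*)-\sigma_i(a))_+\ge u_i,$$

because $c_p(a^*)>t(a^*)\ge t(a)$. In both situations $\gamma_i+r_i\ge\min(u_i,w_i(a^*))$. By (9),

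$$\sum_i(\gamma_i+r_i)\ge\sum_i\min(w_i(a),w_i(a^*))-\frac{\Delta_p}6=\Big(\frac56-\operatorname{dist}(a,a^*)\Big)\Delta_p\ge\frac{\Delta_p}6.$$

*Case 2: $\operatorname{dist}(a,b_j)\ge1/3$ for $j=1,2$.* We may assume that $\sum_ir_i<\Delta_p/6$. The gain of class $p$ under $h'$ is then $\Delta_p-\sum_ir_i>\frac56\Delta_p$, so $E'$ is nonempty. At most one slot was deleted, so some $b\in\{b_1,b_2\}\cap E'$ maximizes $c_p$ over $E'$. Thus

$$\sum_i(c_p(b)-\sigma_i(a^*))_+\ge\sum_i(\sigma_i(h'_i)-\sigma_i(a^*))>\tfrac56\Delta_p.$$

By (5), $c_p(b)>t(a^*)\ge t(a)$. It follows that

$$\gamma_i\ge(c_p(b)-w_i(b)-\sigma_i(a))_+\ge(u_i-w_i(b))_+.$$

Using (9) again,

$$\sum_i\gamma_i\ge\sum_i(w_i(a)-w_i(b))_+-\frac{\Delta_p}6=\Big(\operatorname{dist}(a,b)-\frac16\Big)\Delta_p\ge\frac{\Delta_p}6.\qquad∎$$
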